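# Active Labeling: The Price of Simple Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

One yes/no question about a label can be enough to form a stochastic gradient. For least-squares and median regression with outputs in $\mathbb R^m$, the question can be a half-space, and $T$ questions give the supervised rate $T^{-1/2}$. We determine what happens for convex Lipschitz losses in general. With half-spaces, the worst-case minimax excess risk of kernel regression is of exact order $T^{-1/(m+1)}$. Support vector regression has this rate, and Huber regression has the rate $T^{-2/(m+1)}$ when $m\ge4$. No family of questions of finite VC dimension avoids this curse of dimensionality: the best possible exponent is $2/(m+3)$, and parallelotopes attain it. Stochastic gradient descent reaches all three rates. We also show that half-spaces give the supervised rate only when they give unbiased gradients, and that for finite-dimensional models and $m\ge3$ their exponent becomes $(m+1)/(m^2+1)$.

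## 1 Introduction

Labels are often much harder to report than to compare. A customer will not write down their valuations of $m$ products, but will accept or refuse a basket at a posted price. The answer tells us on which side of a hyperplane the vector of valuations lies.

Cabannes, Bach, Perchet and Rudi (2022) formalized learning from such answers as *active labeling*. They observed that one well-chosen question per label yields an unbiased stochastic gradient. Their generic construction handles any convex Lipschitz loss, but it queries sets built from the gradient of that loss, which a labeler may be unable to evaluate. With half-spaces, they treated the squared norm and the norm. This leaves a basic question open. Can a fixed family of simple questions replace labels for every convex loss, and if not, how much is lost?

We answer both parts of this question. Our contributions are the following.

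1. We turn any convex Lipschitz loss into a rule for asking questions, in Sections 3 and 4. The main step is a new approximation theorem for subgradients of convex functions.
2. We prove in Section 5 that this rule is minimax optimal. Half-spaces have the worst-case exponent $1/(m+1)$, and the best family of finite VC dimension has the exponent $2/(m+3)$. Even the Huber loss, which glues together the two losses solved by Cabannes et al., loses the supervised rate when $m\ge4$.
3. We show in Section 6 that unbiased half-space gradients are necessary for the supervised rate, and we find the worst-case exponent for finite-dimensional models.

**Related work.** When a message may be any function of the gradient, communication limits cost a dimension-dependent factor and leave the exponent unchanged (Acharya et al., 2021). Dagan and Feldman (2020) prove exponential lower bounds for convex learning without interaction. Our learners are fully adaptive, and the obstacle is the shape of their questions. Hutton et al. (2026) study restricted question families for realizable classification, and Su et al. (2026) study random subset questions. Both consider finite label sets. We know of no earlier rates for general convex losses with half-space questions.

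In terms of tools, superpositions of half-spaces come from the theory of shallow networks (Barron, 1993; Bach, 2017; Ongie et al., 2020). Mollifying the loss and applying the Sobolev embedding of Mao et al. (2024) would give the rate $T^{-1/(m+2)}$. To reach the optimal exponent, we smooth with Gibbs measures (Kalai and Vempala, 2006; Bubeck and Eldan, 2015). We combine this with a change of variables used by Klartag (2006) and with slowly varying metrics (Hörmander, 1983). Our lower bounds use Assouad's method (see Tsybakov, 2009), oscillating shells in the spirit of Eldan and Shamir (2016), and spherical caps as in Dudley (1974).

## 2 Active labeling with restricted questions

Let $m\ge2$, and let $B_r$ be the closed centered ball of radius $r$ in $\mathbb R^m$. Denote by $\mathcal L$ the set of convex 1-Lipschitz functions $\Phi:\mathbb R^m\to\mathbb R$. The risk of a predictor $f$ is
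$$\mathcal R(f)=\mathbb E_{(X,Y)\sim\rho}\,\Phi(Y-f(X)).$$
Labels belong to $B_R$, with $R\ge2$. We identify an input with its feature vector, which lies in the unit ball of a separable Hilbert space $\mathcal H$ of dimension $d$. Except in Section 6.2, we take $d=\infty$, which covers all bounded kernels. The model consists of the linear maps $\theta:\mathcal H\to\mathbb R^m$ of Hilbert–Schmidt norm at most one.

Fix a family $\mathcal S$ of Borel subsets of $\mathbb R^m$, and let $(X_t,Y_t)_{t\le T}$ be independent with law $\rho$. At time $t$, the learner sees $X_t$, chooses $S_t\in\mathcal S$ using all past information, and observes $\mathbf 1_{Y_t\in S_t}$. It finally outputs any measurable predictor $\hat f$. The minimax excess risk is
$$\mathcal E_T(\Phi,\mathcal S)=\inf_{\text{learners}}\ \sup_\rho\Big(\mathbb E\,\mathcal R(\hat f)-\inf_{\|\theta\|\le1}\mathcal R(\theta)\Big).$$
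The learner knows $\Phi$. With full labels, the excess risk is at most $T^{-1/2}$.

Our upper bounds hold for every $\rho$. Our lower bounds only use distributions whose Bayes predictor lies in the model, as assumed by Cabannes et al. We write $\mathcal S_{\rm half}$ for the half-spaces and $\mathcal S_{\rm par}$ for the parallelotopes, that is, affine images of a cube. Unless stated otherwise, $c,C>0$ depend only on $m$ and $R$ and may change from line to line.

**Example 1 (Support vector regression).** The loss $\Phi_{\rm svr}(y)=(\|y\|-1)_+$ ignores errors below a tolerance.

**Example 2 (Huber regression).** The loss $\Phi_{\rm hub}(y)$ equals $\|y\|^2/2$ on $B_1$ and $\|y\|-1/2$ elsewhere.

## 3 Weak information as approximate gradients

In this section, we trade the unbiasedness of a gradient against its variance. The ball $\Omega=B_{R+1}$ contains all residuals $Y-\theta X$. We call $G$ an *$\varepsilon$-gradient* of $\Phi$ if
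$$\Phi(y')\ge\Phi(y)+\langle G(y),y'-y\rangle-\varepsilon\qquad\text{for all }y,y'\in\Omega .$$

**Definition (Scheme).** A scheme for $h:\Omega\to\mathbb R^j$ is a random pair $(S,a)\in\mathcal S\times\mathbb R^j$ such that $\mathbb E[a\mathbf 1_S(y)]=h(y)$ on $\Omega$. Its *cost* is $\sup_{y\in\Omega}(\mathbb E[\|a\|^2\mathbf 1_S(y)])^{1/2}$.

Costs are subadditive. Given schemes of costs $\sigma_i$, choose the $i$-th with probability $p_i\propto\sigma_i$ and divide its weight by $p_i$. This is a scheme for the sum, of cost at most $\sum\sigma_i$.

The *half-space variation* $|h|_{\rm var}$ is the infimum of the total mass of vector measures $\lambda$ on $\mathcal S_{\rm half}$ such that $h=\int\mathbf 1_S\,d\lambda(S)$ on $\Omega$. Sampling $S$ proportionally to $|\lambda|$ gives a scheme in which $\|a\|$ equals that mass.

**Algorithm 1 (SGD with restricted questions).** Take a scheme for $G$ of cost at most $\sigma$. Set $\theta_1=0$ and $\gamma=1/(\sigma\sqrt T)$. For $t=1,\dots,T$:

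1. Draw $(S,a)$ from the scheme and query whether $Y_t\in\theta_tX_t+S$.
2. Set $g_t=a$ if the answer is yes, and $g_t=0$ otherwise.
3. Let $\theta_{t+1}$ be the projection of $\theta_t+\gamma\,g_t\otimes X_t$ on the unit ball.

Output the average of $\theta_1,\dots,\theta_T$.

**Lemma 1.** *If $\mathcal S$ is translation invariant and $G$ is an $\varepsilon$-gradient of $\Phi$, the expected excess risk of Algorithm 1 is at most $\varepsilon+\sigma/\sqrt T$.*

This is the usual analysis of stochastic gradient descent, recalled in Appendix A.1. The difficulty is to find an $\varepsilon$-gradient with a cheap scheme.

## 4 Regression with a general convex loss

In this section, we build such a gradient for every $\Phi\in\mathcal L$. The convex conjugate $\Phi^*$ has its domain in $B_1$. For $\tau\in(0,1]$, set
$$W_{\tau,y}(g)=\big(\Phi(y)+\Phi^*(g)-\langle g,y\rangle\big)/\tau .$$
This convex function is nonnegative and vanishes on $\partial\Phi(y)$. Let $\pi_{\tau,y}$ be the probability measure with density proportional to $e^{-W_{\tau,y}}$ on the affine hull of $\operatorname{dom}\Phi^*$. With $g\sim\pi_{\tau,y}$, define
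$$G_\tau(y)=\mathbb E[g],\qquad\Phi_\tau(y)=\mathbb E[\langle g,y\rangle-\Phi^*(g)],\qquad M_\tau(y)=I+\tau^{-2}\operatorname{Cov}(g).$$

**Proposition 2 (Approximation of convex losses).** *Let $\Phi\in\mathcal L$ with $\Phi(0)=0$, and let $\tau\le1$ be a power of two.*

*(a) $G_\tau$ is a $2m\tau$-gradient of $\Phi$, and $|\Phi_\tau-\Phi|\le2m\tau$.*

*(b) $|G_\tau|_{\rm var}\le C\tau^{-(m-1)/2}$.*

*(c) $G_\tau$ has a parallelotope scheme of cost at most $C\tau^{-(m-1)/4}$.*

*(d) $|\Phi_\tau|_{\rm var}\le C\tau^{-\beta}$, where $\beta=\max\big\{0,\frac{m^2-2m-1}{2(m+1)}\big\}$.*

The proof, in Appendices A.2 to A.4, writes $G_{\tau/2}-G_\tau$ as a superposition of smooth bumps on the ellipsoids defined by $M_\tau$. Affine maps preserve half-spaces, so a thin bump costs no more than a round one. The total height of the bumps is of order $\tau\int\sqrt{\operatorname{tr}M_\tau\det M_\tau}$. Now $\tau M_\tau$ is the Jacobian of an injective, locally bounded map. The divergence theorem therefore controls the trace, and a change of variables controls the determinant.

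## 5 Statistical analysis

In this section, we give the rates of Algorithm 1 and show that their exponents cannot be improved.

**Theorem 1 (Convergence rates).** *For every $\Phi\in\mathcal L$ and $T\ge1$, Algorithm 1 achieves*
$$\mathcal E_T(\Phi,\mathcal S_{\rm half})\le CT^{-1/(m+1)},\qquad\mathcal E_T(\Phi,\mathcal S_{\rm par})\le CT^{-2/(m+3)}.$$
*If $m\ge4$, it also achieves $\mathcal E_T(\Phi_{\rm hub},\mathcal S_{\rm half})\le CT^{-2/(m+1)}$.*

The first two bounds follow from Lemma 1 and Proposition 2, with $\tau\asymp T^{-1/(m+1)}$ and $\tau\asymp T^{-2/(m+3)}$ respectively. The third is proved in Appendix A.5. The next two theorems are proved in Appendix B.

**Theorem 2 (Minimax optimality for half-spaces).** *For every $T\ge1$,*
$$\mathcal E_T(\Phi_{\rm svr},\mathcal S_{\rm half})\ge cT^{-1/(m+1)},\qquad\mathcal E_T(\Phi_{\rm hub},\mathcal S_{\rm half})\ge cT^{-2/(m+1)}.$$

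Thus support vector regression is a hardest convex problem for half-spaces. Accuracy $\varepsilon$ requires order $\varepsilon^{-(m+1)}$ answers, against $\varepsilon^{-2}$ full labels.

One might hope to recover the supervised rate with balls, ellipsoids or polynomial inequalities of bounded degree, or with several questions per label. Let $\mathcal E_T^k$ be the minimax excess risk when the learner may ask $k$ adaptive questions about each of the $T$ labels as it arrives.

**Theorem 3 (No simple family is universal).** *Let $\mathcal S$ have VC dimension at most $V$, with $1\le V<\infty$. There is a loss $\Phi\in\mathcal L$ such that, for all $T,k\ge1$,*
$$\mathcal E^k_T(\Phi,\mathcal S)\ge c\,(\Lambda\log^3\Lambda)^{-2/(m+3)},\qquad\Lambda=k2^kVT.$$

Up to logarithms, parallelotopes are therefore optimal among all families of finite VC dimension.

## 6 Discussion

### 6.1 Unbiased gradients are necessary

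In this section, we give a converse to the principle of Cabannes et al. It is proved in Appendix C.1.

**Theorem 4.** *Let $\Phi\in\mathcal L$ tend to $+\infty$ at infinity. The following are equivalent.*

1. *For every $R$, $\mathcal E_T(\Phi,\mathcal S_{\rm half})=O(T^{-1/2})$.*
2. *For every $R$, $\liminf_T\sqrt T\,\mathcal E_T(\Phi,\mathcal S_{\rm half})<\infty$.*
3. *On every ball, $\nabla\Phi$ agrees almost everywhere with a function of finite half-space variation.*

The third condition says that one half-space question gives a bounded unbiased gradient at almost every residual. Whenever some learner keeps the supervised rate, stochastic gradient descent keeps it too.

### 6.2 Finite-dimensional models

With few parameters, it can be cheaper to estimate values of the risk than its gradients. The following results are proved in Appendix C.2.

**Theorem 5.** *Let $1\le d<\infty$ and $m\ge3$. For $T\ge3$, with $C$ depending also on $d$,*
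$$c\,(T\log^2T)^{-\frac{m+1}{m^2+1}}\le\sup_{\Phi\in\mathcal L}\mathcal E_T(\Phi,\mathcal S_{\rm half})\le C\,T^{-\frac{m+1}{m^2+1}}\log^CT.$$
*For $m=2$, the supremum is at most $CT^{-1/2}\log^CT$.*

The proof also gives a sharp Cramér–Wold inequality for convex test functions. Bobkov and Götze (2024) prove an inequality of this type for the Kantorovich distance.

**Corollary 6.** *Let $P,Q$ be probability measures on $B_R$, and let $D=\sup_{S\in\mathcal S_{\rm half}}|P(S)-Q(S)|$. Then*
$$\sup_{\Phi\in\mathcal L}\Big|\int\Phi\,d(P-Q)\Big|\le C\,D^{\min\{1,\ 2(m+1)/(m^2+1)\}},$$
*and the exponent cannot be increased.*

### 6.3 Repeated questions

A parallelotope is an intersection of $2m$ half-spaces. Asking $2m$ half-space questions per label thus improves the worst-case exponent from $1/(m+1)$ to $2/(m+3)$. By Theorem 3, no larger constant number of questions improves it further. Recovering $T^{-1/2}$ for all losses requires $k\ge(\frac{m-1}4-o(1))\log_2T$. This has the same order as the cost of locating each label by bisection.

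## 7 Conclusion

We have determined the worst-case exponents of convex regression from half-space questions and from the best family of finite VC dimension. For kernel models, stochastic gradient descent attains both. Our constants depend on $m$, and we have not optimized them or the time needed to sample the schemes. Logarithmic gaps remain in Theorems 3 and 5. Finding the exact rate of each individual loss that fails the criterion of Theorem 4 is also open.

## References

- J. Acharya, C. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.
- S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.
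- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- V. Cabannes, F. Bach, V. Perchet and A. Rudi. Active labeling: streaming stochastic gradients. *NeurIPS*, 2022.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- C. Hutton, A. Melrod and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
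- B. Klartag. On convex perturbations with a bounded isotropic constant. *GAFA*, 2006.
- T. Mao, J. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- J. Su, J. Li, C. Hua and Y. Yang. Risk-consistent multiclass learning from random label-subset membership queries. arXiv:2605.07413, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs of the upper bounds

### A.1 Stochastic gradient descent

Fix $\|\theta\|\le1$. Given the past and $(X_t,Y_t)$, the mean of $g_t$ is $G(Y_t-\theta_tX_t)$. The definition of an $\varepsilon$-gradient gives
$$\mathbb E[\mathcal R(\theta_t)]-\mathcal R(\theta)\le\varepsilon+\mathbb E\langle g_t\otimes X_t,\theta-\theta_t\rangle .$$
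Projections are nonexpansive, so
$$2\gamma\langle g_t\otimes X_t,\theta-\theta_t\rangle\le\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2+\gamma^2\|g_t\|^2 .$$
Summing and using convexity bounds the excess risk by $\varepsilon+1/(2\gamma T)+\gamma\sigma^2/2$. This proves Lemma 1. ∎

### A.2 Smooth functions as superpositions of half-spaces

Call a smooth function a *bump of height $q$* if, after an invertible affine change of variables, it is supported in $B_1$ and has $C^{m+1}$ norm at most $q$. The second part of the next lemma is the embedding of Mao et al. (2024).

**Lemma 3.** *A bump of height $q$ has half-space variation at most $Cq$. Every $h\in C_c^\infty(\mathbb R^m)$ satisfies $|h|_{\rm var}\le C\|h\|_{H^{(m+1)/2}}$.*

*Proof.* Fourier inversion in polar coordinates gives
$$h(y)=\int_{\mathbb S^{m-1}}k_u(\langle u,y\rangle)\,du,\qquad k_u(t)=\frac1{2(2\pi)^m}\int_{\mathbb R}|s|^{m-1}\hat h(su)e^{ist}\,ds .$$
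Suppose that $h$ is supported in $B_1$ with $C^{m+1}$ norm at most $q$. Then $\hat h(\omega)$ and its gradient are bounded by $Cq(1+\|\omega\|)^{-m-1}$. The Fourier transform of $k_u'$ therefore has $H^1(\mathbb R)$ norm at most $Cq$. By Plancherel and Cauchy–Schwarz, $\|k_u'\|_{L^1}\le Cq$. Since $k_u$ vanishes at infinity,
$$h(y)=\iint k_u'(t)\,\mathbf 1_{\langle u,y\rangle>t}\,dt\,du .$$
This holds on all of $\mathbb R^m$, so it survives any affine change of variables with the same total mass.

For the second claim, write, for $y\in\Omega$,
$$h(y)=h(0)+\iint_{|t|\le R+1}k_u'(t)\big(\mathbf 1_{\langle u,y\rangle>t}-\mathbf 1_{0>t}\big)\,dt\,du .$$
Constants are represented by a half-space containing $\Omega$. Plancherel gives $\iint|k_u'|^2=C\int\|\omega\|^{m+1}|\hat h(\omega)|^2d\omega$, and Sobolev's inequality bounds $|h(0)|$. We conclude by Cauchy–Schwarz. ∎

### A.3 Regularity of the smoothed loss

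Fix $\tau\le1$. Write $M=M_\tau$, $N=\sqrt{\operatorname{tr}M}$ and $\|v\|_x^2=v^\top M(x)v$. Since $\|g\|\le1$, we have $\tau N\le\sqrt{m+1}$.

Let $W=W_{\tau,y}$ and $g_0\in\partial\Phi(y)$. Convexity gives $W((g+g_0)/2)\le W(g)/2$, hence $\int e^{-W/2}\le2^m\int e^{-W}$. Under $\pi_{\tau,y}$, we deduce
$$\mathbb E\,e^{W/2}\le2^m,\qquad\mathbb EW\le2m.\tag{1}$$
Fenchel's inequality reads $\Phi(y')\ge\Phi(y)+\langle g,y'-y\rangle-\tau W(g)$, and we have $\Phi_\tau(y)=\Phi(y)-\tau\mathbb EW$. Taking expectations proves Proposition 2(a).

**Lemma 4.** *There is $r_0\in(0,1]$, depending only on $m$, with the following property. For any $x$, with $A=M(x)^{-1/2}$, the three functions of $v$*
$$\frac{(G_{\tau/2}-G_\tau)(x+Av)}{\tau N(x)},\qquad\frac{(\Phi_{\tau/2}-\Phi_\tau)(x+Av)}\tau,\qquad Q(v)=A\,M(x+Av)\,A$$
*have $C^{m+1}$ norm at most $C$ on $B_{r_0}$. Moreover,*
$$\|y-x\|_x\le r_0\quad\Longrightarrow\quad\tfrac12M(x)\preceq M(y)\preceq2M(x).\tag{2}$$

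*Proof.* Let $g\sim\pi_{\tau,x}$, $W=W_{\tau,x}$ and $\xi=A(g-G_\tau(x))/\tau$. The vector $\xi$ is centered and log-concave, with covariance $I-A^2\preceq I$. By Borell's lemma (Borell, 1974), such a vector satisfies $\mathbb Ee^{c\|\xi\|}\le C$, with constants depending only on $m$.

Let $\mathbb E_v$ and $\mathbb E_v'$ denote expectations under $\pi_{\tau,x+Av}$ and $\pi_{\tau/2,x+Av}$. Then
$$\mathbb E_vZ=\frac{\mathbb E[Ze^{\langle\xi,v\rangle}]}{\mathbb E[e^{\langle\xi,v\rangle}]},\qquad\mathbb E'_vZ=\frac{\mathbb E[Ze^{2\langle\xi,v\rangle-W}]}{\mathbb E[e^{2\langle\xi,v\rangle-W}]}.$$
By Jensen's inequality and (1), both denominators are at least $e^{-2m}$. Differentiating in $v$ only adds powers of $\xi$. Since $W\ge0$, Cauchy–Schwarz shows that both ratios have $C^{m+1}$ norm at most $C\|Z\|_{L^2}$ on a ball whose radius depends only on $m$.

The three functions in the statement are
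$$\frac{(\mathbb E_v'-\mathbb E_v)[g-G_\tau(x)]}{\tau N(x)},\qquad(\mathbb E_v'-\mathbb E_v)[\langle\xi,v\rangle-W],\qquad A^2+\operatorname{Cov}_v(\xi).$$
We have $\|g-G_\tau(x)\|_{L^2}\le\tau N(x)$, while $\xi$, $\xi\xi^\top$ and $W$ have bounded $L^2$ norms. This gives the derivative bounds. Finally $Q(0)=I$, so (2) holds for small enough $r_0$. ∎

At $\tau=1$ we have $I\preceq M\preceq2I$. The same formulas then bound the derivatives of $G_1$ and $\Phi_1$ up to order $m+1$ on any fixed ball. After multiplication by a cutoff equal to one on $\Omega$, each is a single bump of height $C$.

We also need two global bounds:
$$\int_{B_{R+3}}\operatorname{tr}M\le C\tau^{-1},\qquad\int_{B_{R+3}}\det M\le C\tau^{-m}.\tag{3}$$
Indeed, the map $y\mapsto G_\tau(y)+\tau y$ has Jacobian $\tau M\succ0$, so it is injective. Its norm is at most $R+4$ on $B_{R+3}$. The first bound follows from the divergence theorem, and the second from the change of variables formula.

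### A.4 Proof of Proposition 2(b)–(d)

It is enough to bound the increment between $\tau$ and $\tau/2$, and then to sum a geometric series starting from $\tau=1$.

**A partition of unity.** Fix a smooth $\chi\ge0$ with $\chi(0)>0$, $\chi(s)=0$ for $s\ge r_0^2/(2m)$, and $\int\chi(\|v\|^2)dv=1$. Set
$$K(x,y)=\sqrt{\det M(y)}\ \chi(\|x-y\|_y^2),\qquad\text{so that}\qquad\int K(x,y)\,dx=1 .$$
If $y\in\Omega$, only points $x\in B_{R+2}$ contribute, because $M\succeq I$.

Let $r_1=r_0/\sqrt m$. If $K(x,y)\ne0$, then (2) applied at $y$ gives $\|x-y\|_x\le r_1$. So $K(x,\cdot)$ is supported in the parallelotope
$$\Pi_x=x+A[-r_1,r_1]^m\subset x+AB_{r_0},\qquad A=M(x)^{-1/2}.$$
On this set,
$$K(x,x+Av)=\sqrt{\det M(x)}\,\sqrt{\det Q(v)}\ \chi(v^\top Q(v)v).$$
If $y\in\Pi_x$, then (2) shows that $M(x)$ and $M(y)$ agree within a factor two, and that $\|x-y\|_y\le\sqrt2$. Hence, for every $y$,
$$\int_{\{x\,:\,y\in\Pi_x\}}\sqrt{\det M(x)}\,dx\le C.\tag{4}$$

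**Part (b).** On $\Omega$, we have $G_{\tau/2}-G_\tau=\int_{B_{R+2}}b_x\,dx$, where $b_x=(G_{\tau/2}-G_\tau)K(x,\cdot)$. By Lemma 4, $b_x$ is a bump of height $Cq(x)$, with $q=\tau N\sqrt{\det M}$. Cauchy–Schwarz and (3) give
$$Z:=\int_{B_{R+2}}q\le C\tau\cdot\tau^{-1/2}\cdot\tau^{-m/2}=C\tau^{-(m-1)/2}.\tag{5}$$
By Lemma 3, the increment has half-space variation at most $CZ$.

**Part (c).** Let $\tilde b_x(v)=b_x(x+Av)$. Draw $x\in B_{R+2}$ with density $q/Z$, and draw $t$ uniformly in $[-r_1,r_1]^m$. Set
$$S=x+A\prod_{i\le m}[t_i,r_1],\qquad a=\frac{Z(2r_1)^m}{q(x)}\,\partial_1\cdots\partial_m\tilde b_x(t).$$
By the fundamental theorem of calculus in each coordinate, this is a scheme for the increment. We have $\|a\|\le CZ$. Since $S\subset\Pi_x$ and $q\le C\sqrt{\det M}$, inequality (4) gives $\mathbb P(y\in S)\le C/Z$. The cost is therefore at most $C\sqrt Z\le C\tau^{-(m-1)/4}$.

**Part (d).** The function $(\Phi_{\tau/2}-\Phi_\tau)K(x,\cdot)$ is a bump of height $C\tau\sqrt{\det M(x)}$. Fix $\ell\ge1$. Let $h_1$ and $h_2$ be its integrals over the points $x\in B_{R+2}$ with $N(x)>\ell$ and $N(x)\le\ell$ respectively. By Lemma 3 and (5),
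$$|h_1|_{\rm var}\le CZ/\ell\le C\ell^{-1}\tau^{-(m-1)/2}.$$

The function $h_2$ is smooth, supported in $B_{R+3}$, and bounded by $C\tau$. Each derivative in $y$ of the bump at $x$ costs a factor $\|A^{-1}\|\le N(x)$. For $1\le j\le m$, inequalities (2) and (4) thus give $\|\nabla^jh_2(y)\|\le C\tau\ell^{j-1}N(y)$. By (3), $\|h_2\|_{H^j}\le C\tau^{1/2}\ell^{j-1}$. Lemma 3 and interpolation yield
$$|h_2|_{\rm var}\le C\|h_2\|_{H^1}^{1/2}\|h_2\|_{H^m}^{1/2}\le C\tau^{1/2}\ell^{(m-1)/2}.$$
With $\ell=\tau^{-m/(m+1)}$, both bounds equal $C\tau^{-(m^2-2m-1)/(2m+2)}$. The sum over scales is bounded if $m=2$, and is dominated by its last term if $m\ge3$. ∎

### A.5 The Huber loss

Fix a smooth nondecreasing $\zeta$ with $\zeta(s)=\min(s,0)$ for $|s|\ge1$. For $w\le1/2$, set
$$G^w(y)=\Big(1+w\,\zeta\Big(\frac{\|y\|-1}w\Big)\Big)\frac y{\|y\|},\qquad G^w(0)=0.$$
This is the gradient of a radial convex function. It differs from $\nabla\Phi_{\rm hub}$ by $O(w)$, and only where $|\|y\|-1|\le w$. The two functions thus differ by $O(w^2)$, and $G^w$ is a $Cw^2$-gradient of $\Phi_{\rm hub}$.

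The increment $G^{w/2}-G^w$ equals $w\,\zeta_0((\|y\|-1)/w)\,y/\|y\|$, for a fixed smooth $\zeta_0$ supported in $[-1,1]$. For $u\in\mathbb S^{m-1}$, multiply it by the cutoff $\chi(\|y/\|y\|-u\|^2/w)$. Use the coordinates $y=(1+wv_1)u+\sqrt w\,v'$, with $v'\perp u$. The product is supported in $\|v\|\le4$. On its support, $(\|y\|-1)/w$ and $(y/\|y\|-u)/\sqrt w$ have bounded derivatives in $v$, because
$$(\|y\|^2-1)/w=2v_1+wv_1^2+\|v'\|^2 .$$
The product is therefore a bump of height $Cw$.

The integral of the cutoff over $u$ does not depend on $y$ and is at least $cw^{(m-1)/2}$. By Lemma 3, the increment has half-space variation at most $Cw^{-(m-3)/2}$. For $m\ge4$, summing over dyadic scales from the fixed smooth function $G^{1/2}$ gives the same bound for $G^w$. Lemma 1 with $w\asymp T^{-1/(m+1)}$ completes the proof of Theorem 1. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Reduction to two label distributions

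For probability measures $P_\pm$ on $B_R$, write $F_\pm(z)=\int\Phi(y-z)\,dP_\pm(y)$. The questions asked about one label partition $\mathbb R^m$ into *cells*, one for each sequence of answers.

**Lemma 5.** *Suppose that:*

1. *$F_++F_-$ is minimal at $0$;*
2. *each $F_\pm$ attains its minimum in $B_\delta$, with $\delta\le1$, and this minimum is at most $F_\pm(0)-\varepsilon$;*
3. *every available partition into cells $\Gamma$ satisfies $\sum_\Gamma\frac{(P_+(\Gamma)-P_-(\Gamma))^2}{P_+(\Gamma)+P_-(\Gamma)}\le\eta$, where $0/0=0$.*

*If $T\eta\le J:=\min(d,\lfloor\delta^{-2}\rfloor)$, the minimax excess risk is at least $\varepsilon/8$.*

*Proof.* Let $X$ be uniform on $J$ orthonormal vectors. At the $j$-th vector, let the label have law $P_{s_j}$, where the signs $s_j$ are independent and uniform. A Bayes predictor is linear with squared norm at most $J\delta^2\le1$, so it lies in the model.

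Set $\Delta_\pm=F_\pm-\min F_\pm\ge0$. The first two assumptions give $\Delta_++\Delta_-\ge2\varepsilon$ everywhere.

Fix the learner's randomness and all signs except $s_j$. Given any past, the two laws of the next input and its answers have Hellinger affinity at least $1-\eta/(2J)$. By induction, the two laws of the transcript have affinity at least $(1-\eta/(2J))^T\ge1/2$. By Cauchy–Schwarz, their pointwise minimum has mass at least half the squared affinity, hence at least $1/8$. The expected excess risk at input $j$ is thus at least $\frac12\cdot\frac18\cdot2\varepsilon$. It remains to average over $j$. ∎

### B.2 Oscillating shells

Let $\psi$ be the $(m+1)$-th derivative of a smooth function supported in $(-1,1)$ and equal to $e^s$ near $0$. Then $\psi(0)=1$, $\int\psi=0$ and $\int_{-\infty}^0\psi=1$. For $w\le1/2$, define
$$\mu_w(y)=\psi\big((\|y\|^2-1)/w\big),\qquad\nu_w=\partial_1\mu_w .$$
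We identify densities with measures. Let $U_w$ be the uniform probability density on the shell $\{|\|y\|^2-1|\le w\}$, whose volume is of order $w$. We have $\int\nu_w=0$, and $c_0|\nu_w|\le U_w/4$ for a constant $c_0>0$. For $p=U_w$ or $p=\nu_w$, we also have
$$\|p(\cdot+z)-p\|_{L^1}\le C\|z\|/w.\tag{6}$$

**Lemma 6.** *(a) Let $S=\{\langle u,y\rangle>t\}$ with $\|u\|=1$. Then*
$$|\nu_w(S)|\le Cw^{(m-1)/2}\big(1+\big||t|-1\big|/w\big)^{-2}\,\mathbf 1_{|t|\le3/2}.$$

*(b) Let $h(z)=\int\Phi(y-z)\nu_w(y)\,dy$, with $w$ small. If $\Phi$ is $\Phi_{\rm svr}$ or $\frac12(\|y\|^2-1)_+$, then $\nabla h(0)=be_1$ with $b\asymp1$. If $\Phi=\Phi_{\rm hub}$, the same holds with $b\asymp w$.*

*Proof.* (a) The divergence theorem and polar coordinates in the hyperplane give
$$\nu_w(S)=-u_1\frac{|\mathbb S^{m-2}|}2\,w^{(m-1)/2}\,\Psi\Big(\frac{t^2-1}w\Big),\qquad\Psi(a)=\int_0^\infty\psi(a+s)\,s^{(m-3)/2}\,ds .$$
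The function $\Psi$ vanishes for $a\ge1$ and is bounded on $[-2,1]$. For $a\le-2$, integrating by parts $m+1$ times gives $|\Psi(a)|\le C|a|^{-2}$. Finally, $|t^2-1|\ge||t|-1|$.

(b) We have $\partial_jh(0)=\int\Phi\,\partial_j\partial_1\mu_w$. By radial symmetry, this is zero for $j\ne1$ and equals $\frac1m\int\Phi\,\Delta\mu_w$ for $j=1$. Write $\Phi(y)=\varphi(\|y\|)$ and $\kappa(r)=r^{m-1}\varphi'(r)$. Integration by parts gives
$$b=-\frac{|\mathbb S^{m-1}|}m\int\kappa(\sqrt{1+ws})\,\psi'(s)\,ds .$$
For the first two losses, $\kappa(\sqrt{1+ws})=\mathbf 1_{s>0}+O(w)$, so the integral is $-1+O(w)$. For the Huber loss, $\kappa(\sqrt{1+ws})=1+mws/2-ws_+/2+O(w^2)$, so the integral is $-w/2+O(w^2)$. ∎

### B.3 Proof of Theorem 2

Let $\alpha=1$ for $\Phi_{\rm svr}$ and $\alpha=2$ for $\Phi_{\rm hub}$. Let $U^{\rm out}$ be the uniform distribution on the sphere of radius two. For small $w$, set
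$$P_\pm=\tfrac12U^{\rm out}+\tfrac12U_w\pm c_0\nu_w .$$
We check the assumptions of Lemma 5. The function $F_++F_-$ is convex and even, so it is minimal at $0$.

*Information.* If $\nu_w(S)\ne0$, the boundary of $S$ meets $B_{3/2}$. Then $U^{\rm out}$ gives mass at least $c$ to both $S$ and its complement. By Lemma 6(a), we may take $\eta=Cw^{m-1}$.

*Gap.* By Lemma 6(b), $\nabla F_\pm(0)=\pm c_0be_1$ with $b\asymp w^{\alpha-1}$. On $B_{1/2}$, the gradient of $F_\pm$ is $Cw^{\alpha-2}$-Lipschitz. For the Huber loss, this holds because $\nabla\Phi$ is 1-Lipschitz. For $\Phi_{\rm svr}$, it follows from (6) and from the smoothness of $\Phi$ on $\{\|y\|\ge3/2\}$. A step $\mp c_1we_1$, with $c_1$ a small constant, therefore decreases $F_\pm$ by at least $\varepsilon=cw^\alpha$.

*Location of the minimizers.* For the Huber loss, the contribution of $U^{\rm out}$ makes $F_\pm$ $c$-strongly convex on $B_{1/2}$. Since $\|\nabla F_\pm(0)\|\le Cw$, the minimizers lie in $B_{Cw}$.

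For $\Phi_{\rm svr}$, the contribution of $U^{\rm out}$ is minimal at $0$. On the shell, we have $P_\pm\ge U_w/4$ and $\Phi\le w$. A constant fraction of the shell satisfies $\langle y,-z\rangle\ge\|y\|\|z\|/2$, and there $\Phi(y-z)\ge\|z\|/2-w$. Since $\Phi\ge0$, we get $F_\pm(z)-F_\pm(0)\ge c\|z\|-2w$. The minimizers again lie in $B_{Cw}$.

Lemma 5 applies when $Tw^{m-1}\le cw^{-2}$. Taking $w$ to be a small multiple of $T^{-1/(m+1)}$ gives the lower bound $cT^{-\alpha/(m+1)}$. ∎

### B.4 Proof of Theorem 3

*Points.* Let $l_0$ be a large constant. For $l\ge l_0$, set $w_l=2^{-l}$. Let $\mathcal U_l$ be a maximal $\sqrt{6w_l}$-separated subset of the band
$$\Big\{u\in\mathbb S^{m-1}:\ \tfrac12+\tfrac1{2l+1}\le u_1\le\tfrac12+\tfrac1{2l}\Big\}.$$
Its cardinality $n_l$ satisfies $n_l\ge cl^{-2}w_l^{-(m-1)/2}$ and $\log n_l\le Cl$.

Set $w(\pm u)=w_l$ for $u\in\mathcal U_l$, and $w(\pm e_j)=0$ for $j\le m$. Band $l$ is at distance at least $cl^{-2}$ from the other bands. For large $l_0$, any two distinct points $u,y$ among all these therefore satisfy
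$$\langle u,y\rangle\le1-3\max(w(u),w(y)).\tag{7}$$

*Signs.* Fix $l$, and draw independent uniform signs $(\sigma_u)_{u\in\mathcal U_l}$. A cell is an intersection of $k$ sets of $\mathcal S$ or their complements. By Sauer's lemma, cells have at most $N_k=(2(2n_l+1)^V)^k$ traces on $\mathcal U_l\cup-\mathcal U_l$. Let $n_\Gamma$ be the size of the trace of $\Gamma$. By Hoeffding's inequality and a union bound, with probability at least $1/2$, for all $k$ and all cells,
$$\Big(\sum_{u\in\mathcal U_l}\sigma_u\big(\mathbf 1_\Gamma(u)-\mathbf 1_\Gamma(-u)\big)\Big)^2\le2n_\Gamma\log(2^{k+2}N_k)\le Cn_\Gamma kVl.\tag{8}$$
Fix such signs for each $l$. Flipping all signs of a band preserves (8), so we may assume that at least half of them are positive.

*Loss.* Let $\mathcal A$ consist of the points $\pm e_j$ and of the points $\pm u$ with $\sigma_u=1$, over all bands. Define
$$\Phi(y)=\sup_{u\in\mathcal A}\big(\langle u,y\rangle-1+w(u)\big)_+ .$$
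This function is even and belongs to $\mathcal L$. Let $\|z\|\le w_l$. For $y\in\pm\mathcal U_l$, inequality (7) gives
$$\Phi(y-z)=\mathbf 1_{y\in\mathcal A}\,(w_l-\langle y,z\rangle).$$
For $y=\pm e_j$, all other points are at a constant distance, so $\Phi(y-z)=(-\langle y,z\rangle)_+$.

*Distributions.* For a given $l$, set
$$P_\pm=\frac1{8m}\sum_{j\le m}(\delta_{e_j}+\delta_{-e_j})+\frac3{4n_l}\sum_{u\in\mathcal U_l}\delta_{\pm\sigma_uu}.$$
The function $F_++F_-$ is even, hence minimal at $0$. The formulas above give
$$F_\pm(\pm w_le_1)-F_\pm(0)\le\frac{w_l}{8m}-\frac34\cdot\frac12\cdot\frac{w_l}2\le-\frac{w_l}8 .$$
We also have $F_\pm(0)\le w_l$, and $F_\pm(z)\ge\|z\|/(8m)$ for all $z$. So the minimizers lie in $B_{8mw_l}$.

Finally, $P_+(\Gamma)+P_-(\Gamma)\ge3n_\Gamma/(4n_l)$, and a partition has at most $2^k$ cells. By (8), we may take $\eta=Ck2^kVl/n_l$. Lemma 5 applies as soon as $C\Lambda l^3w_l^{(m+3)/2}\le1$. The smallest such $l\ge l_0$ satisfies $l\le C\log\Lambda$ and $w_l\ge c(\Lambda\log^3\Lambda)^{-2/(m+3)}$. ∎

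## Appendix C. Proofs for the discussion

### C.1 Proof of Theorem 4

Clearly, condition 1 implies condition 2.

*Condition 3 implies condition 1.* Average $\nabla\Phi$ over translations in $B_\tau$, with $\tau\le1$. The result is a $2\tau$-gradient. By translation invariance, its half-space variation on $\Omega$ is at most the mass of an almost-everywhere representation of $\nabla\Phi$ on $B_{R+2}$. Apply Lemma 1 with $\tau=T^{-1/2}$.

*Condition 2 implies condition 3.* Fix $L$ large enough that $\Phi>\Phi(0)$ on the sphere of radius $L$. In this proof, constants may depend on $\Phi$ and $L$.

We first build a base distribution. Let $p_r$ be a smooth probability density that is positive exactly on the interior of $B_r$, and let $p=(1-a)p_1+ap_r$. The function $\Phi$ is Lipschitz and grows at least linearly. So, for small fixed $a>0$, the minimizers of $F(z)=\int\Phi(y-z)p(y)\,dy$ are bounded independently of $r$. Taking $r$ large and translating $p$, we may assume that $F$ is minimal at $0$ and that $p>0$ on $B_{L+1}$. Choose $R$ such that $B_R$ contains the support of $p$.

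The Hessian of $F$ at $0$ is positive definite. Otherwise, the nonnegative measure $\partial_u^2\Phi$ would vanish on $B_{L+1}$ for some unit vector $u$. Then $\Phi$ would be affine on $[-Lu,Lu]$, contrary to the choice of $L$.

Let $\nu$ be smooth and supported in $B_L$, with $\int\nu=0$. Set $g=\int\nabla\Phi\,\nu$ and $D(\nu)=\sup_{S\in\mathcal S_{\rm half}}|\nu(S)|$. Suppose $g\ne0$, so that $D(\nu)>0$ by the Cramér–Wold theorem. For small $s>0$, the functions $P_\pm=p\pm s\nu$ are probability densities, and $\nabla F_\pm(0)=\mp sg$. On a fixed neighborhood of $0$, the Hessians of $F_\pm$ lie between $cI$ and $CI$. These constants do not depend on $\nu$, provided $s$ is small enough. The assumptions of Lemma 5 thus hold with
$$\varepsilon=cs^2\|g\|^2,\qquad\delta=Cs\|g\|,\qquad\eta=Cs^2D(\nu)^2 .$$
For $\eta$, we used that a hyperplane meeting $B_L$ leaves $p$-mass at least $c$ on each side. For large $T$, choose $s^2=c/(\sqrt T\|g\|D(\nu))$. We obtain
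$$\liminf_T\sqrt T\,\mathcal E_T\ge c\,\|g\|/D(\nu).$$
Condition 2 then gives $\|\int\nabla\Phi\,\nu\|\le CD(\nu)$, with $C$ independent of $\nu$. This extends to $\int\nu\ne0$ by subtracting a multiple of a fixed density, since $|\int\nu|\le D(\nu)$.

Now $D(\nu)$ is the uniform norm of the continuous function $(u,t)\mapsto\nu(\langle u,y\rangle>t)$ on $\mathbb S^{m-1}\times[-L,L]$. The Hahn–Banach and Riesz theorems, applied to each coordinate, give a finite vector measure $\lambda$ such that $\int\nabla\Phi\,\nu=\int\nu(S)\,d\lambda(S)$ for all $\nu$. By Fubini's theorem, $\nabla\Phi=\int\mathbf 1_S\,d\lambda(S)$ almost everywhere on $B_L$. ∎

### C.2 Proof of Theorem 5 and Corollary 6

**Upper bound.** Normalize $\Phi(0)=0$ and take a dyadic $\tau\asymp T^{-1/(2+2\beta)}$. We minimize $\mathcal R(\theta)+(\|\theta\|-1)_+$ over the cube $[-1,1]^{md}$, and project the result on the unit ball. Since $\mathcal R$ is 1-Lipschitz, the risk of the projection is at most the penalized value.

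Apply Proposition 2(d) on a ball containing all residuals for this cube. By Hoeffding's inequality, $n$ fresh questions estimate one value of the objective within
$$e=2m\tau+C\tau^{-\beta}\sqrt{\log T/n},$$
with probability at least $1-T^{-2}$.

In one variable, evaluate the two trisection points of the current interval and discard the outer third adjacent to the larger estimate. By convexity, this raises the minimum by at most $2e$. After $O(\log T)$ steps, any remaining point is optimal within $O(e\log T+1/T)$.

Partial minimization over a cube preserves convexity and the Lipschitz constant. We may therefore nest this search over the $md$ coordinates, with each inner search supplying approximate values to the next outer one. This uses $O(\log^{md}T)$ evaluations and has error $O(e\log^{md}T)$. Taking $n\asymp T/\log^{md}T$ gives an expected excess risk of at most $C\tau\log^CT$. Finally, $2+2\beta$ equals $(m^2+1)/(m+1)$ for $m\ge3$, and equals $2$ for $m=2$.

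**Lower bound.** We use many small shells, so that only a few are nearly tangent to any one hyperplane. Let $r$ be small and $w=r^{m-1}$. Let $x_1,\dots,x_n$ be the points of $10r\mathbb Z^m\cap B_{1/2}$, so that $n\asymp r^{-m}$. Choose radii $r_i\in[r,2r]$. Let $\nu$ and $U$ be the averages over $i$ of the images of $\nu_w$ and $U_w$ under $y\mapsto x_i+r_iy$. Set
$$P=\tfrac12U^{\rm out}+\tfrac12U,\qquad P_\pm=P\pm c_0\nu .$$

*Information.* Let $S=\{\langle u,y\rangle>t\}$ and $t_i=t-\langle u,x_i\rangle$. Only $|t|\le1$ matters. By Lemma 6(a),
$$|\nu(S)|\le Cr^mw^{(m-1)/2}\sum_{i:\,|t_i|\le3r}\omega_i,\qquad\omega_i=\Big(1+\frac{\big||t_i|-r_i\big|}{r^m}\Big)^{-2}.$$
Draw the radii independently and uniformly. The variables $\omega_i\in[0,1]$ are then independent, with means at most $Cr^{m-1}$. At most $Cr^{1-m}$ indices satisfy $|t_i|\le4r$. Hence $\mathbb E\exp\big(\sum_{|t_i|\le4r}\omega_i\big)\le C$.

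A union bound gives radii for which this sum is at most $C\log(1/r)$ on an $r^m$-net of the pairs $(u,t)$. Moving to the nearest point of the net changes each $t_i$ by at most $2r^m\le r$, and each $\omega_i$ by a bounded factor. For these radii,
$$D(\nu)\le Cr^{(m^2+1)/2}\log(1/r).\tag{9}$$
As in Appendix B.3, we may take $\eta=CD(\nu)^2$.

*Loss.* Define
$$\Phi_0(y)=\Phi_{\rm hub}(y)+\frac12\sum_i\big(r_i^2-\|y-x_i\|^2\big)_+ .$$
On $B_1$, this is the maximum of $\|y\|^2/2$ and of affine functions with slopes $x_i$. Outside $B_{3/4}$, it equals $\Phi_{\rm hub}$. So $\Phi_0\in\mathcal L$. Set $\Phi=\frac12(\Phi_0-\langle a,\cdot\rangle)$ with $a=\int\nabla\Phi_0\,dP$. Then $\Phi\in\mathcal L$, and $F_++F_-$ has zero gradient at $0$.

*Gap and minimizers.* Within distance $4r$ of $x_i$,
$$\Phi_0(x_i+r_iy)=\text{affine function}+\tfrac12r_i^2(\|y\|^2-1)_+ .$$
Rescaling Lemma 6(b) gives $\nabla F_\pm(0)=\pm be_1$ with $b\asymp r$. Rescaling (6) shows that $\nabla F_\pm$ is $(C/w)$-Lipschitz on $B_r$. A step $\mp c_1rwe_1$ thus decreases $F_\pm$ by at least $\varepsilon=cr^2w=cr^{m+1}$. The outer sphere makes $F_\pm$ $c$-strongly convex on $B_{1/2}$, so the minimizers lie in $B_{Cr}\subset B_1$.

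By (9), Lemma 5 applies with $\delta=1$ and $r=c(T\log^2T)^{-1/(m^2+1)}$. This proves Theorem 5.

**Corollary 6.** Parts (a) and (d) of Proposition 2 give $|\int\Phi\,d(P-Q)|\le4m\tau+C\tau^{-\beta}D$. Taking $\tau\asymp D^{1/(1+\beta)}$ proves the inequality.

For $m\ge3$, the gradient and smoothness bounds above show that $F_+-F_-$ changes by at least $cr^{m+1}$ between $0$ and $c_1rwe_1$. Some translate of $\Phi$ therefore has an integral of absolute value at least $cr^{m+1}$ against $P_+-P_-$. Together with (9), this rules out any larger exponent. For $m=2$, replacing $Q$ by $(1-s)P+sQ$ and letting $s\to0$ rules out exponents above one. ∎
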